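# CONVEX CONSTRAINTS ON WHICH THE EXTRAGRADIENT METHOD CONVERGES STRONGLY FOR MONOTONE POLYNOMIAL EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a real Hilbert space, the extragradient method is often supplied with an anchoring term, because without one only weak convergence is guaranteed. We determine all closed convex feasible sets on which this term is unnecessary for monotone equilibrium problems with polynomial data. Under the usual step size conditions, the method converges strongly for every solvable problem of this kind if and only if each feasible point lies in the intrinsic core of the set or is a point of weak-to-norm sequential continuity of the set. The whole space, balls and the $\ell^1$-ball of $\ell^2$ qualify. An infinite-dimensional half-space does not: a linear operator and one linear inequality suffice to destroy strong convergence. For monotone Lipschitz operators, and for pseudomonotone polynomial operators of degree at most three, only boundedly compact sets qualify. We apply these results to variational inequalities and fixed point problems.

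## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. By a *bifunction* we mean a continuous function $f:H\times H\to\mathbb R$ such that, for each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex on $C$. The *equilibrium problem* [6] asks for $p\in C$ with

$$f(p,y)\ge 0,\quad\forall\,y\in C. \tag{EP}$$

Its solution set is denoted by $EP(f,C)$. The bifunction of a continuous operator $A:H\to H$ is $f(x,y)=\langle Ax,y-x\rangle$. We use the following terms.

(M) $f$ is *monotone* if $f(x,y)+f(y,x)\le0$ for $x,y\in C$.

(PM) $f$ is *pseudomonotone* if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$.

(L) $f$ is of *Lipschitz type* if there are $c_1,c_2>0$ such that, for $x,y,z\in C$,
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2.$$

(P) A bifunction or an operator is *polynomial* if it is a constant plus a finite sum of bounded multilinear maps evaluated on the diagonal.

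Korpelevich's extragradient method [14] was extended to (EP) in [10, 19] in the form

$$\begin{cases}y_n=\arg\min_{y\in C}\{\chi f(x_n,y)+\frac12\|x_n-y\|^2\},\\ x_{n+1}=\arg\min_{y\in C}\{\chi f(y_n,y)+\frac12\|x_n-y\|^2\},\end{cases}\tag{1.1}$$

where $0<2\chi\max\{c_1,c_2\}<1$. Muangchoo [16] counts weak convergence among the main defects of (1.1) and removes it by adding a term that pulls the iterates towards the origin. Halpern and viscosity variants serve the same purpose. The test problems for such methods, like the first one in [16], typically have an affine operator and simple constraints.

The classical examples of weak but not strong convergence look quite different. They use a specially built nonexpansive map (Genel and Lindenstrauss [11]), convex function (Güler [12]) or cone (Hundal [13]); see also [4] and the recent papers [5, 9]. In the positive direction, strong convergence without compactness is known under symmetry assumptions: even functions [8], a weakened form of evenness [17], and odd operators [1, 7]. It is also known for accelerated quadratic minimization on an affine subspace [2]. This leaves the following question.

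**Question.** On which feasible sets does (1.1) converge strongly, with no anchoring term, for all monotone problems with affine or polynomial data?

Say that $C$ has *property* (K) if every sequence in $C$ that converges weakly to a point outside the intrinsic core of $C$ converges strongly. For the unit ball of an equivalent norm, this is the Kadec–Klee property. Our results are as follows.

(i) If $C$ has property (K), then under the usual step size conditions the method converges strongly for every solvable monotone polynomial problem (Theorem 3.5). The degree is arbitrary, and no symmetry, compactness or error bound is assumed. In particular, this covers $C=H$.

(ii) If $C$ does not have property (K), then strong convergence fails for some strictly monotone affine operator and some starting point (Theorem 3.7). In particular, this covers a half-space of an infinite-dimensional space. Together, (i) and (ii) answer the Question (Theorem 3.8).

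(iii) If the class is changed to monotone Lipschitz operators, or to pseudomonotone polynomial operators of degree at most three, then strong convergence is guaranteed exactly on boundedly compact sets (Theorem 3.9).

Statements (i) and (ii) use only one inequality satisfied by the iterates. They therefore also apply to the self-adaptive step size rule of [16] and to the proximal point method.

Two ideas are borrowed. The comparison of an orbit with its own time shift comes from the work on odd operators [1, 7], and the path of quarter circles through orthonormal vectors is Hundal's [13]. What we add is a reverse monotonicity inequality for polynomial operators, and a linear operator that drives the iterates along such a path by using a single one-sided direction of $C$ infinitely often.

Section 2 collects the geometric tools and Section 3 proves the main theorems. Section 4 treats variational inequalities and fixed point problems. Section 5 tests property (K) on standard feasible sets.

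## 2. Preliminaries

We write $P_C$ for the metric projection onto $C$ and $\rightharpoonup$ for weak convergence. The set $C$ is *boundedly compact* if its closed bounded subsets are compact.

**Definition 2.1.** Let $p\in C$.

(1) The point $p$ lies in the *intrinsic core* $\operatorname{icr}C$ if for every $y\in C$ there is $t>0$ with $p-t(y-p)\in C$.

(2) The point $p$ is a *point of continuity* of $C$ if $w_n\in C$ and $w_n\rightharpoonup p$ imply $w_n\to p$.

Thus $C$ has property (K) exactly when each of its points satisfies (1) or (2).

**Lemma 2.2.** *If $0\in\operatorname{icr}C$ and $R>0$, there is $c\in(0,1]$ such that $-cy\in C$ for all $y\in C$ with $\|y\|\le R$.*

*Proof.* The complete metric space $B=\{y\in C:\|y\|\le R\}$ is the union of the closed sets $B_m=\{y\in B:-y/m\in C\}$, $m\ge1$. By Baire's theorem, some $B_m$ contains a relative neighbourhood of a point $w\in B$. Since $B$ is bounded and convex, there is $t\in(0,1)$ with $(1-t)w+ty\in B_m$ for all $y\in B$. Both $-((1-t)w+ty)/m$ and $(1-t)w/m$ then belong to $C$, and so does their midpoint $-ty/(2m)$. □

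**Lemma 2.3.** *Let $v_1,v_2,\dots$ be unit vectors with closed span $V$, and suppose that $\eta_j:=\sum_{i\ne j}|\langle v_i,v_j\rangle|\le\frac12$ for all $j$.*

(i) *There are $v_j^*\in V$ such that $\langle v_i^*,v_j\rangle=\delta_{ij}$, $\|v_j^*\|\le2$, $\|v_j-v_j^*\|\le2\eta_j$, and $x=\sum_j\langle v_j^*,x\rangle v_j$ for $x\in V$.*

(ii) *There is an orthonormal sequence $e_j=\sum_ic_{ij}v_i$ with $\sum_i|c_{ij}|\le2$ for all $j$.*

*Proof.* The Gram matrix $G$ satisfies $\|G-I\|\le\frac12$ on $\ell^1$ and, by Schur's test, on $\ell^2$. Hence $\{v_j\}$ is a Riesz basis of $V$ whose dual basis satisfies $\|v_j^*\|\le\sqrt2$. Testing against each $v_i$ shows that $v_j-v_j^*=\sum_{i\ne j}\langle v_j,v_i\rangle v_i^*$, which gives (i). For (ii), take $(c_{ij})=G^{-1/2}$. Its binomial series converges on both spaces, and its norm on $\ell^1$ is at most $\sqrt2$. □

**Lemma 2.4.** ([3, Theorem 5.5]) *Let $S\subset H$ be nonempty. If $\|x_n-p\|$ is nonincreasing for each $p\in S$ and all weak sequential cluster points of $\{x_n\}$ lie in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

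## 3. Main Results

The following scheme contains (1.1). It includes the relaxation and the step size rule of [16], but has no anchoring term.

**Algorithm 1** (Extragradient method without anchoring)

**Step 0:** Take $x_0\in C$, $\chi_0>0$, $\mu\in(0,1)$, $\gamma\in(0,1]$ and $\{\gamma_n\}\subset[\gamma,1]$.

**Step 1:** Set $y_n=\arg\min_{y\in C}\{\chi_nf(x_n,y)+\frac12\|x_n-y\|^2\}$.

**Step 2:** Set $z_n=\arg\min_{y\in C}\{\chi_nf(y_n,y)+\frac12\|x_n-y\|^2\}$.

**Step 3:** Set $x_{n+1}=(1-\gamma_n)x_n+\gamma_nz_n$.

**Step 4:** Put
$$\Delta_n=f(x_n,z_n)-f(x_n,y_n)-f(y_n,z_n),\qquad\Gamma_n=\|x_n-y_n\|^2+\|z_n-y_n\|^2.$$
Under the *constant rule*, $\chi_{n+1}=\chi_n$. Under the *adaptive rule*, $\chi_{n+1}=\min\{\chi_n,\mu\Gamma_n/(2\Delta_n)\}$ if $\Delta_n>0$, and $\chi_{n+1}=\chi_n$ otherwise.

We isolate the one inequality that is needed, in the spirit of Solodov and Svaiter [18].

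**Definition 3.1.** A sequence $\{x_n\}\subset H$ is an *extragradient sequence* for $f$, with constants $\kappa,\bar\tau>0$, if there are $y_n\in C$ and $\tau_n\le\bar\tau$ with $\inf_n\tau_n>0$ such that, for all $n\ge0$ and $z\in C$,

$$\|x_{n+1}-z\|^2+\kappa\big(\|x_n-y_n\|^2+\|x_n-x_{n+1}\|^2\big)\le\|x_n-z\|^2+2\tau_nf(y_n,z).\tag{3.1}$$

We write $t_0=0$ and $t_{n+1}=t_n+\tau_n$.

**Lemma 3.2.** *In Algorithm 1, if $\sigma\in[0,1)$ and*

$$2\chi_n\Delta_n\le\sigma\Gamma_n,\tag{3.2}$$

*then (3.1) holds at step $n$ with $\tau_n=\gamma_n\chi_n$ and $\kappa=\gamma(1-\sigma)/3$. Consequently:*

(i) *Under* (L)*, the constant rule with $2\chi_0\max\{c_1,c_2\}<1$ gives an extragradient sequence. So does the adaptive rule with any $\chi_0$, after finitely many terms are deleted.*

(ii) *If $f$ is the bifunction of an $L$-Lipschitz operator and $\chi_0L\le\mu$, both rules give an extragradient sequence with constants $\gamma(1-\mu)/3$ and $\chi_0$.*

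*Proof.* For $z\in C$, the optimality conditions of Steps 1 and 2 give
$$\chi_n[f(x_n,z_n)-f(x_n,y_n)]\ge\langle x_n-y_n,z_n-y_n\rangle,$$
$$\chi_n[f(y_n,z)-f(y_n,z_n)]\ge\langle x_n-z_n,z-z_n\rangle.$$
Adding them and expanding the inner products, we get
$$\|z_n-z\|^2\le\|x_n-z\|^2-\Gamma_n+2\chi_n\Delta_n+2\chi_nf(y_n,z).$$
Now (3.1) follows from (3.2), the convexity of $\|\cdot-z\|^2$ and the bound $\|x_n-y_n\|^2+\|x_n-x_{n+1}\|^2\le3\Gamma_n$.

Under (L) we have $\Delta_n\le\max\{c_1,c_2\}\Gamma_n$, which settles the constant rule. As in [16, Lemma 3.1], it also shows that the adaptive steps decrease to a positive limit. Since $2\chi_{n+1}\Delta_n\le\mu\Gamma_n$, (3.2) eventually holds with $\sigma=(1+\mu)/2$.

In case (ii), $2\Delta_n=2\langle Ax_n-Ay_n,z_n-y_n\rangle\le L\Gamma_n$. Hence $\chi_n=\chi_0$ for all $n$, and (3.2) holds with $\sigma=\mu$. □

The same proof applies when Step 2 is carried out on the half-space used in [16]. The iterates may then leave $C$, so convexity of $f(x,\cdot)$ and (L) must be assumed on all of $H$.

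**Lemma 3.3.** *Let $f$ be pseudomonotone with $EP(f,C)\neq\emptyset$, and let $\{x_n\}$ be an extragradient sequence. Then $\|x_n-p\|$ is nonincreasing for each solution $p$, and*

$$\sum_n\big(\|x_n-y_n\|^2+\|x_n-x_{n+1}\|^2\big)<\infty,\qquad\liminf_{n\to\infty}f(y_n,z)\ge0\quad(z\in C).\tag{3.3}$$

*If $f$ is monotone, $\{x_n\}$ converges weakly to a solution. If $C$ is boundedly compact, it converges strongly to a solution.*

*Proof.* Take $z=p$ in (3.1) and use $f(y_n,p)\le0$. This gives the monotonicity of the distances and the summability. The second part of (3.3) then follows from (3.1).

Let $f$ be monotone and let $q$ be a weak cluster point of $\{x_n\}$, hence of $\{y_n\}$. Since $f(z,y_n)\le-f(y_n,z)$, weak lower semicontinuity gives $f(z,q)\le0$ for all $z\in C$. For $q_t=q+t(z-q)$ and $0<t<1$,
$$0=f(q_t,q_t)\le(1-t)f(q_t,q)+tf(q_t,z)\le tf(q_t,z).$$
Dividing by $t$ and letting $t\to0$ shows that $q$ is a solution, so Lemma 2.4 applies.

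If $C$ is boundedly compact, $\{y_n\}$ has a strong cluster point $q$, which is a solution by (3.3). The nonincreasing sequence $\|x_n-q\|$ then tends to zero. □

The next lemma is the source of strong convergence.

**Lemma 3.4.** *Let $A$ be a polynomial operator that is monotone on $C$, and let $p\in\operatorname{icr}C$ satisfy $\langle Ap,z-p\rangle\ge0$ for all $z\in C$. Let $x_{n+1}=x_n-\tau_nu_n$ be a bounded sequence with $0<\inf\tau_n\le\sup\tau_n<\infty$. Suppose that $y_n\in C$ and $\varepsilon_n\ge0$ satisfy $\sum_n(\varepsilon_n+\|x_n-y_n\|^2+\|u_n\|^2)<\infty$ and*

$$\langle Az-u_n,z-y_n\rangle\ge-\varepsilon_n,\quad\forall\,z\in C.\tag{3.4}$$

*Then $\{x_n\}$ converges strongly.*

*Proof.* Translate so that $p=0$. By Lemma 2.2 there is $c\in(0,1]$ with $w_n:=-cy_n\in C$ for all $n$. Put
$$g_n(t)=\langle A(ty_n),y_n\rangle,\qquad D_n=\langle u_n,y_n\rangle+2\varepsilon_n.$$
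The function $g_n$ is nondecreasing on $[0,1]$, and $g_n(0)\ge0$. Taking $z=y_n/2$ in (3.4) gives $g_n(1/2)\le D_n$. Thus $0\le g_n\le D_n$ on $[0,1/2]$.

Each $g_n$ is a real polynomial of degree at most $d=\deg A$. All norms on the space of such polynomials are equivalent, so there is a constant $K_d$, depending only on $d$, with

$$|\langle Aw_n,y_n\rangle|=|g_n(-c)|\le K_dD_n.\tag{3.5}$$

Moreover, $\sum_nD_n<\infty$, because $D_n\ge0$ and
$$2\tau_n\langle u_n,y_n\rangle=\|x_n\|^2-\|x_{n+1}\|^2+\|x_{n+1}-y_n\|^2-\|x_n-y_n\|^2.$$

Fix $n$ and $m$. Taking $z=w_m$ in (3.4) and using (3.5), we obtain

$$-c\langle u_n,y_m\rangle\le D_n+K_dD_m-\langle Aw_m,y_n\rangle.\tag{3.6}$$

Monotonicity at $w_n,w_m$ says that $\langle Aw_n-Aw_m,y_n-y_m\rangle\le0$. By (3.5), this gives

$$-\langle Aw_m,y_n\rangle-\langle Aw_n,y_m\rangle\le K_d(D_n+D_m).\tag{3.7}$$

Add (3.6) to the same inequality with $n$ and $m$ interchanged, and use (3.7). With $\Lambda=1+(1+2K_d)/c$, we arrive at the reverse monotonicity inequality

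$$\langle u_n-u_m,y_n-y_m\rangle\le\Lambda(D_n+D_m).\tag{3.8}$$

Let $t_n=\sum_{k<n}\tau_k$. For $t\in[t_n,t_{n+1})$ define
$$x(t)=x_n-(t-t_n)u_n,\qquad u(t)=u_n,\qquad F(t)=\Lambda D_n+\|u_n\|^2+\|x(t)-y_n\|^2.$$
Then $F$ is integrable on $[0,\infty)$. Fix $h>0$. By (3.8) and the inequality $(a+a')(b+b')\le a^2+a'^2+b^2+b'^2$, for almost every $t$,
$$-\frac12\frac{d}{dt}\|x(t+h)-x(t)\|^2=\langle u(t+h)-u(t),x(t+h)-x(t)\rangle\le F(t)+F(t+h).$$
Since $u_n\to0$, we have $\|x(T+h)-x(T)\|\to0$ as $T\to\infty$. Integration over $[t,\infty)$ therefore yields
$$\|x(t+h)-x(t)\|^2\le4\int_t^\infty F(s)\,ds.$$
The right-hand side does not depend on $h$ and tends to zero, so $\{x_n\}$ is a Cauchy sequence. □

**Theorem 3.5.** *Let $f$ be a monotone polynomial bifunction with $EP(f,C)\ne\emptyset$. Suppose that $C$ has property* (K)*, or that some solution lies in $\operatorname{icr}C$. Then every extragradient sequence for $f$ converges strongly to a solution.*

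*Proof.* By Lemma 3.3, $\{x_n\}$ and $\{y_n\}$ converge weakly to the same solution. If this solution is a point of continuity of $C$, we are done. Otherwise, either hypothesis provides a solution $p\in\operatorname{icr}C$.

Let $Ax$ be the gradient of $f(x,\cdot)$ at $x$. Then $A$ is polynomial, and for $y,z\in C$,
$$\langle Ay,z-y\rangle\le f(y,z)\le-f(z,y)\le\langle Az,z-y\rangle.$$
In particular, $A$ is monotone on $C$. Since $p$ minimizes $f(p,\cdot)$ on $C$, we have $\langle Ap,z-p\rangle\ge0$ for $z\in C$. Put $u_n=(x_n-x_{n+1})/\tau_n$. By (3.1),
$$\begin{aligned}2\tau_n\langle Az,z-y_n\rangle&\ge\|x_{n+1}-z\|^2-\|x_n-z\|^2\\&=\|x_{n+1}-y_n\|^2-\|x_n-y_n\|^2+2\tau_n\langle u_n,z-y_n\rangle.\end{aligned}$$
Thus (3.4) holds with $\varepsilon_n=\|x_n-y_n\|^2/(2\tau_n)$. The result follows from (3.3) and Lemma 3.4. □

For the converse, we first show that extragradient sequences follow slow approximate trajectories.

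**Lemma 3.6.** *Let $f$ be monotone with $0\in EP(f,C)$. Let $\{x_n\}$ be an extragradient sequence with constants $\kappa,\bar\tau$, and put $R=(1+\kappa^{-1/2})\|x_0\|$. Let $\xi:[0,\infty)\to C$ be continuous and piecewise $C^1$, with $\xi(0)=x_0$. Suppose that $\delta\ge0$ is integrable and that, away from the break points of $\xi$,*

$$f(y,\xi(t))+\langle\xi'(t),\xi(t)-y\rangle\le\delta(t)\quad\text{for all }y\in C\text{ with }\|y\|\le R.\tag{3.9}$$

*Then, for every $n$,*
$$\|x_n-\xi(t_n)\|^2\le2\int_0^\infty\delta\,dt+\frac{2\bar\tau}{\kappa}\int_0^\infty\|\xi'\|^2dt.$$

*Proof.* Taking $z=0$ in (3.1) gives $\|x_n\|\le\|x_0\|$ and $\kappa\|x_n-y_n\|^2\le\|x_0\|^2$, so $\|y_n\|\le R$. Fix $n$ and write
$$\xi_n=\xi(t_n),\quad I=[t_n,t_{n+1}],\quad l=\int_I\|\xi'\|\,dt,\quad a=\|x_n-x_{n+1}\|,\quad b=\|x_n-y_n\|.$$
The function $z\mapsto\|x_{n+1}-z\|^2-\|x_n-z\|^2$ is $2a$-Lipschitz. Averaging (3.1) over $z=\xi(t)$, $t\in I$, we get
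$$\|x_{n+1}-\xi_{n+1}\|^2-\|x_n-\xi_{n+1}\|^2\le2al-\kappa(a^2+b^2)+2\int_If(y_n,\xi(t))\,dt.$$
By (3.9), the last term is at most
$$2\int_I\delta\,dt+\|\xi_n-y_n\|^2-\|\xi_{n+1}-y_n\|^2\le2\int_I\delta\,dt+\|\xi_n-x_n\|^2-\|\xi_{n+1}-x_n\|^2+2bl.$$
Since $2(a+b)l-\kappa(a^2+b^2)\le2l^2/\kappa$, it follows that
$$\|x_{n+1}-\xi_{n+1}\|^2\le\|x_n-\xi_n\|^2+2\int_I\delta\,dt+\frac{2l^2}{\kappa}.$$
Use $l^2\le\bar\tau\int_I\|\xi'\|^2dt$ and sum over $n$. □

**Theorem 3.7.** *Let $D\subset C$ be closed and convex. Suppose that $p\in D$ is neither in $\operatorname{icr}D$ nor a point of continuity of $D$. Let $\kappa,\bar\tau,L>0$ and $\eta\in(0,1)$. Then there are a bounded linear operator $M$ with $\langle Mx,x\rangle>0$ for $x\ne0$, a number $\nu>0$ with $\|M\|+\nu\le L$, and a point $x_0\in D\setminus\{p\}$ with the following property. For the bifunction of*
$$Ax=M(x-p)+\nu(x-P_Dx),$$
*the unique solution of* (EP) *is $p$, and every extragradient sequence from $x_0$ with constants $\kappa,\bar\tau$ satisfies*
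$$x_n\rightharpoonup p,\qquad\inf_n\|x_n-p\|\ge(1-\eta)\|x_0-p\|.$$
*If $D=C$, the same holds for the affine operator $Ax=M(x-p)$.*

*Proof.* The last assertion follows from the others, since (EP) and (3.1) involve $f$ only on $C\times C$.

Translate so that $p=0$. There is a vector in $D$ no negative multiple of which lies in $D$. There is also a weakly null sequence in $D$ whose norms are bounded away from zero. The statement is invariant under dilations, so we may assume that there are unit vectors $v_1$ and $w_n\rightharpoonup0$ with
$$4v_1\in D,\qquad4w_n\in D,\qquad-tv_1\notin D\quad(t>0).$$
Every nonnegative combination of these vectors with coefficient sum at most $4$ lies in $D$.

Take $x_0=v_1$ and $R=1+\kappa^{-1/2}$. Let $\varepsilon\in(0,\frac12]$, to be fixed at the end, and put $\rho_k=\varepsilon2^{-k}$ for $k\ge1$.

**Part 1: The vectors.** We select $v_2,v_3,\dots$ from the $w_n$ and put
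$$b_1=v_1,\qquad b_{k+1}=v_{2k+1}+\rho_kb_k.$$
Whatever the selection, $b_k$ is a positive combination of $v_1,v_3,\dots,v_{2k-1}$ with coefficient sum at most $2$. Hence $\|b_k\|\le2$ and $\|b_k-v_{2k-1}\|\le4\rho_k$.

Write $b_k=sv_1+w$ with $s>0$ and $w\in D$. If $-\rho_k^2b_k$ were in $D$, its midpoint with $\rho_k^2w$ would be a negative multiple of $v_1$ in $D$. So $-\rho_k^2b_k\notin D$, and there is $\ell_k\in H$ with $\inf_D\langle\ell_k,\cdot\rangle>-\rho_k^2\langle\ell_k,b_k\rangle$. Since $0\in D$, we have $\langle\ell_k,b_k\rangle>0$. After normalization,

$$\langle\ell_k,b_k\rangle=1,\qquad\langle\ell_k,y\rangle\ge-\rho_k^2\quad(y\in D).\tag{3.10}$$

The vector $\ell_k$ can be fixed as soon as $v_1,\dots,v_{2k-1}$ are known. As $w_n\rightharpoonup0$, we can therefore choose the $v_j$ successively so that

$$|\langle v_i,v_j\rangle|\le\varepsilon4^{-j}\quad(i<j),\qquad|\langle\ell_k,v_j\rangle|\le\rho_k^22^{-j}\quad(2k\le j).\tag{3.11}$$

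Then $\sum_{i\ne j}|\langle v_i,v_j\rangle|\le\varepsilon2^{-j}$. Lemma 2.3 provides dual vectors with $\|v_j^*\|\le2$ and $\|v_j-v_j^*\|\le2\rho_k$ for $j\ge k$.

Let $E_k$ be the closed span of $b_k$ and the $v_j$ with $j\ge2k$, and let $Q_k$ be the orthogonal projection onto $E_k^\perp$. Note that $E_{k+1}\subset E_k$. Put
$$d_k(y)=\operatorname{dist}(y,D)+\|Q_ky\|,\qquad N_k=\|\ell_k\|+2.$$
We claim that

$$-\langle v_{2k-1}^*,y\rangle\le(1+R)\rho_k^2+N_kd_k(y)\quad\text{whenever }\|y\|\le R.\tag{3.12}$$

Indeed, $w=y-Q_ky$ lies in $E_k$, has norm at most $R$, and satisfies
$$w=\langle v_{2k-1}^*,w\rangle b_k+\sum_{j\ge2k}\langle v_j^*,w\rangle v_j.$$
By (3.10) and (3.11),
$$-\rho_k^2-\|\ell_k\|d_k(y)\le\langle\ell_k,w\rangle\le\langle v_{2k-1}^*,w\rangle+R\rho_k^2.$$
Since $|\langle v_{2k-1}^*,y-w\rangle|\le2d_k(y)$, the claim follows.

**Part 2: One stage of the trajectory.** Define
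$$\alpha_k=v_{2k-1}^*-\rho_kv_{2k+1}^*,\qquad\beta_k=v_{2k}^*,\qquad J_ky=\langle\beta_k,y\rangle\alpha_k-\langle\alpha_k,y\rangle\beta_k.$$
The operator $J_k$ is skew-adjoint, and $\|J_k\|\le12$. Both $\alpha_k$ and $\beta_k$ are orthogonal to $E_{k+1}$, so $J_k$ vanishes on $E_{k+1}$. Also
$$J_kb_k=-\beta_k,\qquad J_kv_{2k}=\alpha_k,\qquad J_kv_{2k+1}=\rho_k\beta_k.$$
Let $\zeta_k$ be the path from $b_k$ to $b_{k+1}$ that runs through the following three arcs in turn:
$$\begin{aligned}&\cos s\;b_k+\sin s\;v_{2k},&&0\le s\le\pi/2,\\&\cos(\rho_ks)\,v_{2k}+\sin(\rho_ks)\,v_{2k+1},&&0\le s\le\pi/(2\rho_k),\\&v_{2k+1}+s\rho_kb_k,&&0\le s\le1.\end{aligned}$$
Its duration is $S_k=\pi/2+\pi/(2\rho_k)+1$. It lies in $D\cap E_k$, and $\|\zeta_k\|,\|\zeta_k'\|\le3$. On the three arcs, $\zeta_k'+J_k\zeta_k$ equals, respectively,
$$\begin{aligned}&\sin s\,(\alpha_k-b_k)+\cos s\,(v_{2k}-v_{2k}^*),\\&\cos(\rho_ks)\,v_{2k-1}^*+\rho_k\sin(\rho_ks)(v_{2k}^*-v_{2k})+\rho_k\cos(\rho_ks)(v_{2k+1}-v_{2k+1}^*),\\&\rho_kb_k+(1-s)\rho_k\beta_k.\end{aligned}$$
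Let $\lambda_k=\cos(\rho_ks)$ on the second arc and $\lambda_k=0$ on the other two. Since $\|\alpha_k-b_k\|\le8\rho_k$, these formulas give

$$\zeta_k'+J_k\zeta_k=\lambda_kv_{2k-1}^*+r_k,\qquad\int_0^{S_k}\lambda_k\,ds=\frac1{\rho_k},\qquad\int_0^{S_k}\|r_k\|\,ds\le18\rho_k.\tag{3.13}$$

Moreover, $0\le\lambda_k\le1$ and $\lambda_k\langle v_{2k-1}^*,\zeta_k\rangle=0$. By (3.12), for $\|y\|\le R$,

$$\langle\zeta_k'+J_k\zeta_k,\zeta_k-y\rangle\le(1+R)\rho_k^2\lambda_k+(R+3)\|r_k\|+N_kd_k(y).\tag{3.14}$$

**Part 3: The operator.** Choose $\nu_1>\omega_1>\nu_2>\omega_2>\dots>0$ so that, with $\theta_k=\sum_{i>k}(\nu_i+12\omega_i)$, we have $\nu_1+\theta_0\le L$ and

$$S_k\omega_k\le\rho_k,\qquad S_kN_k^2\omega_k\le\rho_k\nu_k,\qquad S_k\theta_k\le\rho_k\omega_k\qquad(k\ge1).\tag{3.15}$$

Any sufficiently rapidly decreasing sequence will do, because each condition bounds later terms by quantities already fixed. Put
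$$M=\sum_{k\ge1}(\nu_kQ_k+\omega_kJ_k),\qquad\nu=\nu_1.$$
Then $\|M\|+\nu\le L$ and $\langle My,y\rangle=\sum_k\nu_k\|Q_ky\|^2$.

If this sum vanishes, $y$ belongs to every $E_k$. Hence $\langle v_{2k}^*,y\rangle=0$ and $\langle v_{2k-1}^*,y\rangle=\rho_k\langle v_{2k+1}^*,y\rangle$ for all $k$. The coefficients of $y$ are bounded, so they all vanish, and $y=0$. Thus $A$ is strictly monotone. Since $A0=0$, the origin is the unique solution, and $x_n\rightharpoonup0$ by Lemma 3.3.

**Part 4: The whole trajectory.** Put $T_1=0$, $T_{k+1}=T_k+S_k/\omega_k$ and
$$\xi(T_k+s/\omega_k)=\zeta_k(s),\qquad0\le s\le S_k.$$
Since $T_k\to\infty$, this defines $\xi$ on $[0,\infty)$, with $\xi(0)=x_0$. Let $t\in[T_k,T_{k+1}]$ and $\|y\|\le R$. As $\xi=\xi(t)\in D\cap E_k$, we have
$$\langle y-P_Dy,\xi-y\rangle\le-\operatorname{dist}(y,D)^2,\qquad\langle Q_iy,\xi-y\rangle=-\|Q_iy\|^2\quad(i\le k).$$
By skewness, $\langle J_iy,\xi-y\rangle=\langle J_i\xi,\xi-y\rangle$, and this is zero for $i<k$. The terms of $M$ with $i>k$ have total norm at most $\theta_k$. Therefore
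$$\langle Ay+\xi',\xi-y\rangle\le\omega_k\langle\zeta_k'+J_k\zeta_k,\zeta_k-y\rangle-\frac{\nu_k}2d_k(y)^2+R(R+3)\theta_k.$$
Insert (3.14) and maximize over the value of $d_k(y)$. This proves (3.9) with
$$\delta=\omega_k\big[(1+R)\rho_k^2\lambda_k+(R+3)\|r_k\|\big]+\frac{\omega_k^2N_k^2}{2\nu_k}+R(R+3)\theta_k\quad\text{on }[T_k,T_{k+1}).$$
By (3.13) and (3.15), the integral of $\delta$ over this interval is at most $c_R\rho_k$, where $c_R=R+2+(R+18)(R+3)$. Also $\|\xi'\|\le3\omega_k$ there. Hence
$$\int_0^\infty\delta\,dt\le c_R\varepsilon,\qquad\int_0^\infty\|\xi'\|^2dt\le9\sum_kS_k\omega_k\le9\varepsilon,\qquad\|\xi'\|\le3\varepsilon.$$

The curve $\xi$ passes through the unit vector $v_{2k}$ at a time later than $T_k$, and this time is within $\bar\tau$ of some $t_{n_k}$. Then $n_k\to\infty$, and Lemma 3.6 gives
$$\|x_{n_k}-v_{2k}\|\le\big(2c_R\varepsilon+18\bar\tau\varepsilon/\kappa\big)^{1/2}+3\bar\tau\varepsilon.$$
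Fix $\varepsilon$, depending only on $\kappa,\bar\tau,\eta$, so that the right-hand side is at most $\eta$. Since $\|x_n\|$ is nonincreasing, $\|x_n\|\ge1-\eta$ for all $n$. □

By Lemma 3.2 (ii), Theorem 3.7 applies to Algorithm 1 with any prescribed $\chi_0,\mu,\gamma$ and either step size rule. We can now answer the Question.

**Theorem 3.8.** *For a nonempty closed convex set $C\subset H$, the following are equivalent.*

(a) *$C$ has property* (K).

(b) *For every monotone polynomial bifunction with $EP(f,C)\ne\emptyset$, every extragradient sequence converges strongly to a solution.*

(c) *For every bounded strictly monotone linear operator $M$, all $p,x_0\in C$ and every $\chi>0$ with $\chi\|M\|<1$, the method (1.1) converges strongly for $f(x,y)=\langle M(x-p),y-x\rangle$.*

*Proof.* Theorem 3.5 gives (a)⇒(b), and Lemma 3.2 (ii) gives (b)⇒(c). If (a) fails, apply Theorem 3.7 with $D=C$, $\kappa=1/6$, $\bar\tau=1$ and $L=1/2$. By Lemma 3.2 (ii), its conclusion holds for (1.1) with $\chi=1$, so (c) fails. □

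The last theorem shows that neither hypothesis on $f$ in (b) can be relaxed to the assumptions customary in this field.

**Theorem 3.9.** *The following are equivalent, where only solvable problems are considered.*

(a) *$C$ is boundedly compact.*

(b) *All extragradient sequences for all pseudomonotone bifunctions converge strongly.*

(c) *The same holds for the bifunctions of monotone Lipschitz operators.*

(d) *The same holds for the pseudomonotone bifunctions of polynomial operators of degree at most three.*

*Proof.* Lemma 3.3 gives (a)⇒(b), and (b) contains (c) and (d). Suppose that (a) fails. After a translation, $0\in C$ and there are $w_n\in C$ with $w_n\rightharpoonup0$ and $\inf\|w_n\|>0$.

**Failure of (c).** Let $D=\{x\in C:\langle w_1,x\rangle\ge0\}$. Then $0\notin\operatorname{icr}D$. For large $n$, the points
$$\tfrac12\big(w_n+|\langle w_1,w_n\rangle|\,\|w_1\|^{-2}w_1\big)$$
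lie in $D$, and they tend to $0$ weakly but not strongly. Apply Theorem 3.7 to this $D$, with the constants used in the preceding proof.

**Failure of (d).** If $0\notin\operatorname{icr}C$, Theorem 3.8 applies. Let $0\in\operatorname{icr}C$. By Lemma 2.2, $C$ contains $\pm rw_n/\|w_n\|$ for some $r>0$ and all $n$. Apply Lemma 2.3 (ii) to an almost orthogonal subsequence and index the result by $\mathbb Z$. We obtain an orthonormal family $\{e_j\}_{j\in\mathbb Z}$, with closed span $V$, such that

$$\sum_jx^je_j\in C\quad\text{whenever}\quad\sum_j|x^j|\le r/2.\tag{3.16}$$

For $x\in H$, write $x^j=\langle x,e_j\rangle$ and $\hat x(\theta)=\sum_jx^je^{ij\theta}$, $|\theta|\le\pi$. Define $J:H\to V$ by $\widehat{Jx}=-i\theta\hat x$. This is a real, bounded, skew-adjoint operator on $H$. Put
$$q(x)=\sum_j2^{-|j|}(x^j)^2,\qquad Ax=q(x)Jx.$$
The operator $A$ is cubic, $A0=0$, and $f(x,y)=q(x)\langle Jx,y\rangle$. If $q(x)=0$, then $Jx=0$. Hence $f(x,y)\ge0$ implies $\langle Jx,y\rangle\ge0$, and so $f(y,x)\le0$. Thus $f$ is pseudomonotone.

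Give $C^2[-\pi,\pi]$ the submultiplicative norm $N(h)=\|h\|_\infty+\|h'\|_\infty+\frac12\|h''\|_\infty$. Below, $c$ denotes absolute constants. Suppose that $\hat x=e^{is\theta}h$, where $s\ge0$ and $h\in C^2[-\pi,\pi]$ vanishes near $\pm\pi$. Two integrations by parts give $|x^j|\le cN(h)(1+|j-s|)^{-2}$. Since $1+s\le(1+|j|)(1+|j-s|)$, we obtain

$$\sum_j|x^j|\le cN(h),\qquad q(x)\le cN(h)^2(1+s)^{-4}.\tag{3.17}$$

Choose $x_0\in V$ so that $h_0=\hat x_0$ is real, even and zero near $\pm\pi$, with $N(h_0)=\varepsilon>0$ small. Define
$$y_n=x_n-Ax_n,\qquad x_{n+1}=x_n-Ay_n,$$
and put $a_n=q(x_n)$, $b_n=q(y_n)$, $s_n=\sum_{k<n}b_k$. Then
$$\hat x_n=e^{is_n\theta}h_n,\qquad\hat y_n=e^{is_n\theta}(1+ia_n\theta)h_n,\qquad h_{n+1}=m_nh_n,$$
where $m_n=e^{-ib_n\theta}(1+ib_n\theta-a_nb_n\theta^2)$. Direct differentiation shows that $N(m_n-1)\le cb_n(a_n+b_n)$ if $a_n,b_n\le1$.

Assume inductively that $N(h_k)\le2\varepsilon$ for $k\le n$. Applying (3.17) first to $x_k$ and then to $y_k$ gives $a_k,b_k\le c\varepsilon^2(1+s_k)^{-4}\le1$ for small $\varepsilon$. As $s_{k+1}-s_k=b_k\le1$,
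$$\sum_{k\le n}N(m_k-1)\le c\varepsilon^2\sum_{k\le n}\frac{b_k}{(1+s_k)^4}\le16c\varepsilon^2\int_0^\infty\frac{ds}{(1+s)^4}.$$
For $\varepsilon$ small, independently of $n$, this gives $N(m_0\cdots m_n-1)\le\frac12$. Hence $N(h_{n+1})\le2\varepsilon$, which completes the induction, and $|h_{n+1}|\ge|h_0|/2$ pointwise. By Parseval's identity, $\|x_n\|\ge\|x_0\|/2$ for all $n$.

For small $\varepsilon$, (3.16) and (3.17) place all $x_n,y_n$ in $C$, so they are the iterates of (1.1) with $\chi=1$. They also lie in a ball of radius $c\varepsilon$ about $0$, on which $A$ is $\frac12$-Lipschitz. Thus (3.2) holds with $\sigma=\frac12$, and $\{x_n\}$ is an extragradient sequence.

Suppose that $x_n\to x$. Then $x\in V\setminus\{0\}$, and $y_n\to y=x-Ax\in V\setminus\{0\}$ because $Ax\perp x$. Hence $b_n\to q(y)>0$ and $s_n\to\infty$. This forces $q(x)=\lim a_n=0$, a contradiction. □

## 4. Applications

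The variational inequality problem for an operator $A$ is (EP) for the bifunction of $A$. A polynomial operator need not be globally Lipschitz, but this causes no difficulty.

**Corollary 4.1.** *Let $C$ have property* (K)*. Let $A$ be a polynomial operator, monotone on $C$, whose variational inequality is solvable. For every $x_0\in C$ and every sufficiently small $\chi>0$, the iteration*
$$y_n=P_C(x_n-\chi Ax_n),\qquad x_{n+1}=P_C(x_n-\chi Ay_n)$$
*converges strongly to a solution.*

*Proof.* Let $p$ be a solution and $R=\|x_0-p\|$. Let $L>0$ bound both $\|Ax\|$ and the Lipschitz constant of $A$ on the ball of radius $R+1$ about $p$. Take $\chi<1/L$. If $\|x_n-p\|\le R$, then $\|y_n-p\|\le R+1$, so (3.2) holds with $\sigma=\chi L$. Then (3.1) gives $\|x_{n+1}-p\|\le R$. By induction, $\{x_n\}$ is an extragradient sequence, and Theorem 3.5 applies. □

We turn to fixed points. For $0\le k<1$, a map $B:C\to C$ is a *$k$-strict pseudo-contraction* if
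$$\|Bx-By\|^2\le\|x-y\|^2+k\|(x-Bx)-(y-By)\|^2,\quad\forall\,x,y\in C.$$

**Corollary 4.2.** *Let $C$ have property* (K)*, and let $B:C\to C$ be a polynomial $k$-strict pseudo-contraction with a fixed point. For $x_0\in C$ and $0<\tau<1-k$, Mann's iteration $x_{n+1}=(1-\tau)x_n+\tau Bx_n$ converges strongly to a fixed point.*

*Proof.* The operator $A=I-B$ is monotone on $C$. By [15, Theorem 3.1] and its proof, $x_n$ converges weakly to a fixed point $p$, and
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\tau(1-k-\tau)\|Ax_n\|^2.$$
If $p$ is not a point of continuity of $C$, then $p\in\operatorname{icr}C$. In that case Lemma 3.4 applies with $y_n=x_n$, $u_n=Ax_n$ and $\varepsilon_n=0$. □

The iterates of a linear firmly nonexpansive map always converge strongly [1]. Two linear pieces are enough to lose this property.

**Corollary 4.3.** *On every infinite-dimensional real Hilbert space there is a firmly nonexpansive map of the form*
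$$Tx=Ux+\max\{0,\langle a,x\rangle\}\,b,$$
*with $U$ bounded and linear and $a,b\in H$, that has an orbit converging weakly but not strongly.*

*Proof.* Take $e\ne0$, $C=\{x:\langle e,x\rangle\ge0\}$ and $p=0$. Let $M$ and $x_0$ come from Theorem 3.7 with $D=C$, $\kappa=\frac12$ and $\bar\tau=1$. Put $U=(I+M)^{-1}$, $a=-U^*e$ and $b=Ue/\langle e,Ue\rangle$. The denominator is at least $\|Ue\|^2>0$.

For $y=Tx$ we have $y\in C$ and $y+My=x+\lambda e$, with $\lambda\ge0$ and $\lambda\langle e,y\rangle=0$. Hence
$$\langle My+y-x,z-y\rangle\ge0,\quad\forall\,z\in C.$$
Thus $T$ is the resolvent of the sum of $M$ and the normal cone operator of $C$, so it is firmly nonexpansive. The last inequality is (3.1) for $x_{n+1}=y_n=Tx_n$, with $\tau_n=1$ and $\kappa=\frac12$. Theorem 3.7 now gives the claim. □

## 5. Illustrations

Weak and strong convergence agree in finite dimensions, so we illustrate Theorem 3.8 with feasible sets rather than computations.

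**Example 5.1.** The following sets have property (K), so no anchoring is needed on them for monotone polynomial problems.

(i) Closed affine subspaces, where every point lies in the intrinsic core.

(ii) Closed balls of $H$, and the unit ball of $L^r(0,1)$ in $L^2(0,1)$ for $2\le r<\infty$. Points of the open ball lie in the intrinsic core. Points of the sphere are points of continuity, by uniform convexity of the defining norm.

(iii) The set $\{x\in\ell^2:\|x\|_1\le1\}$. Points with $\|p\|_1<1$ lie in the intrinsic core. If $\|p\|_1=1$, coordinatewise convergence to $p$ within the set implies convergence in $\ell^1$, hence in $\ell^2$.

**Example 5.2.** The following sets do not have property (K). Each carries a strictly monotone affine problem on which (1.1), from a suitable starting point, converges only weakly.

(i) Every nonempty intersection of finitely many closed half-spaces of an infinite-dimensional space, unless it is affine. Such a set is invariant under translation by an infinite-dimensional subspace, so it has no point of continuity. A closed convex set that equals its intrinsic core is affine.

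(ii) The box $\{x\in L^2(0,1):|x|\le1\}$, an analogue of the feasible set in [16, Example 5.1]. Take for $p$ the indicator function of $(0,\frac12)$, and add Rademacher functions restricted to $(\frac12,1)$.

(iii) The nonnegative cone of $\ell^2$ and the simplex $\{x\in\ell^2:x\ge0,\ \|x\|_1\le1\}$. Take $p=0$ and the unit coordinate vectors.

(iv) The product of two infinite-dimensional unit balls, which is a natural strategy set for a two-player game. Take $p=(e,0)$ with $\|e\|=1$ and the points $(e,e_n)$, with $\{e_n\}$ orthonormal.

The operator $M$ of Theorem 3.7 is not symmetric. The corresponding classification for convex polynomial minimization alone is not settled here.
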